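\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\IA}{\mathrm{IA}}

\title{\textbf{Short Proofs for Inner-approximation in Competitive Facility Location with Concave Market Expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the logit facility location model with market expansion of Le, Mai, Duong and Ha. The main theorem behind their method says that every piecewise linear outer approximation of a concave function on a compact interval is matched by an inner approximation with equally many segments and no larger error. We prove it at full strength by one chain of inequalities, based on the known device of a vertical shift. The proof uses no derivatives and does not locate the largest error. The same chain shows that greedy breakpoint selection is optimal for continuous concave functions. We also give a short proof that the objective is concave and submodular when the expansion function $g$ is non-decreasing and concave on a half-line $[t_0,\infty)$ containing all expected utilities, and $g'(t_0)\le g(t_0)$. This last inequality is printed in the opposite direction in the original statement, and we show that the printed version is false.
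\end{abstract}

\noindent\textbf{Keywords:} Competitive facility location, market expansion, submodularity, inner-approximation.

\section{Introduction}

A firm entering an occupied market has to decide where to open its facilities, knowing that each customer may still prefer a competitor. When customers follow the multinomial logit (MNL) model, this decision is known as the maximum capture problem with random utilities \citep{BH02}. \citet{LMDH}, henceforth LMDH, extend the problem by letting the market grow with the customers' expected utility, and by rewarding that utility in the objective.

Their solution method replaces each univariate term of the objective by a piecewise linear function lying below it, which gives a mixed-integer linear program (MILP). The result that supports this choice is their Theorem~4: for a concave function, approximating from below is at least as accurate as approximating from above with the same number of segments. We regard it as the main theorem of that paper. Our aim is to give it a simpler proof, and to do the same for the other theorems on concave market expansion. Our \textbf{contributions} are the following.

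\begin{itemize}
\item \textbf{Inner versus outer approximation.} Let $\Gamma^{\OA}$ be an outer approximation, with error $\epsilon$, of a concave function $\Phi$ on a compact interval, and let $I$ interpolate $\Phi$ at the breakpoints of $\Gamma^{\OA}$. The main theorem follows from the chain
\[
\Gamma^{\OA}-\epsilon\ \le\ I\ \le\ \Phi\ \le\ \Gamma^{\OA}
\]
(Theorem~\ref{th:main}). The original proof finds where each of the two errors is largest, using the mean value theorem and a first-order condition, and then compares the two values. We need none of these steps, so our proof also covers the nondifferentiable functions that the statement allows.

\item \textbf{Concavity and submodularity.} For non-decreasing concave $g$ with $g'\le g$ at the left end of its domain, we write the captured demand as a minimum of concave non-decreasing functions (Theorem~\ref{th:concave}). This replaces a computation and estimation of its second derivative. The hypothesis is the one used in the proof of LMDH's Theorem~1. Under the hypothesis as printed, their Theorems~1 and~2 fail. Our formula also gives the exact condition for concavity when $g$ is non-decreasing and concave with finite initial slope (Proposition~\ref{prop:sharp}).

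\item \textbf{Breakpoints.} For continuous concave functions, we deduce from the chain that greedy breakpoints are optimal among inner and outer approximations (Theorem~\ref{th:break}). This avoids the differential analysis in LMDH's Lemma~1. Under bounds on the second derivative, we also correct the estimates of the number of segments.
\end{itemize}
We do not treat the MILP formulations for non-concave expansion or the experiments of LMDH.

\paragraph{Paper Outline:} Section~\ref{sec:lit} discusses related work and Section~\ref{sec:form} recalls the model. Section~\ref{sec:conc} concerns concavity and submodularity. Section~\ref{sec:approx} contains the main theorem, which does not depend on Section~\ref{sec:conc}. Section~\ref{sec:end} concludes, and the appendix contains the proofs.

\paragraph{Notation:} We write $[m]=\{1,\dots,m\}$ and set vectors in boldface. For a concave function $g$, the symbol $g'$ means the right derivative. The norm $\|\cdot\|$ is the supremum norm on the interval under discussion.

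\section{Literature Review}\label{sec:lit}

For a market of fixed size, concavity and submodularity of the MNL objective go back to \citet{BH02}. They underlie the outer-approximation algorithms of \citet{LM18} and \citet{ML20}. In gravity models, \citet{ABK07} study concave demand functions, obtain a concave objective, and approximate it by tangent lines. Theorem~\ref{th:concave} is close to their setting, with $g\circ\log$ as the demand function. \citet{DTM21} prove concavity of a robust objective from the standard fact that a minimum of concave functions is concave. We use that fact too, after finding a suitable minimum for the market expansion objective.

Shifting an approximation vertically is an established idea, and we do not claim it. The closest use we know is by \citet[proof of Theorem~6]{RTPH13}. They turn a piecewise linear lower bound for the first-order loss function into an upper bound by adding its maximum error, within an analysis that first locates the errors through tangent lines. \citet{DRW18} show that the best uniform affine approximant of a continuous convex or concave function on a simplex is a translate of its interpolant. \citet{RK15} use shifts to build piecewise linear under- and overestimators. What we add is the observation that the shift, followed by a comparison at the breakpoints, proves the whole of LMDH's theorem with no prior analysis of the errors.

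Choosing each segment as long as possible is also classical; see \citet{Ph68}, and \citet{Ng19} and \citet{CNG25} for general versions. The last of these papers views the task as fitting lines inside a corridor, and our proof of Theorem~\ref{th:break} takes the same view. None of our proofs relies on a result from the papers in this section or from LMDH.

\section{Problem Formulation}\label{sec:form}

There are $m$ candidate sites, of which at most $C\in[m]$ may be opened, and $N$ customer types. For type $n$, site $i$ has attraction $V_{ni}>0$ and the competitor has total attraction $U^c_n>0$. Opening a set $S\subseteq[m]$ gives total attraction
\[
z_n(S)=U^c_n+\sum_{i\in S}V_{ni}.
\]
Under the MNL model, the firm's share of type $n$ is $1-U^c_n/z_n(S)$, and the expected utility is measured by $\log z_n(S)$. Given a market expansion function $g$, demand weights $q_n\ge0$ and satisfaction weights $\alpha_n\ge0$, put
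\[
\Psi_n(z)=q_n\,g(\log z)\Big(1-\frac{U^c_n}{z}\Big)+\alpha_n\log z,\qquad z\ge U^c_n.
\]
With $F(\bz)=\sum_{n\in[N]}\Psi_n(z_n)$ and $\cF(S)=F(\bz(S))$, the problem of LMDH is
\begin{equation}
F^*=\max\{\cF(S): S\subseteq[m],\ |S|\le C\}.\tag{\sf ME-MCP}\label{prob}
\end{equation}

\section{Concavity and Submodularity}\label{sec:conc}

Theorems~1 and~2 of LMDH assert concavity and submodularity when $g$ is non-decreasing and concave on $\bbR_+$ and $g(0)-g'(0)\le0$. The sign in this hypothesis has to be changed. Take $g(t)=1-e^{-t}$, which satisfies it, and one customer type with $q_1=U^c_1=1$ and $\alpha_1=0$. Then $\Psi_1(z)=(1-1/z)^2$. For two sites of attraction $1/4$,
\[
\cF(\{1,2\})-\cF(\{2\})=\frac19-\frac1{25}>\frac1{25}=\cF(\{1\})-\cF(\emptyset).
\]
So $\cF$ is not submodular and $\Psi_1$ is not concave. The proof in LMDH uses the reverse inequality $g'(0)\le g(0)$, together with $\log z\ge0$. The result it establishes is the case $t_0=0$, with $g$ twice differentiable, of the following theorem.

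\begin{theorem}\label{th:concave}
Let $t_0\le\min_n\log U^c_n$. Suppose that $g$ is non-decreasing and concave on $[t_0,\infty)$ and that $g'(t_0)\le g(t_0)$. Then each $\Psi_n$ is concave and non-decreasing on $[U^c_n,\infty)$. Hence $F$ is concave, and $\cF$ is monotone and submodular.
\end{theorem}

The proof, in Appendix~\ref{app:concave}, replaces $g(\log z)$ by a supporting line $A+Bz$. The captured demand becomes $A(1-U^c_n/z)+B(z-U^c_n)$, which is a fixed-market objective plus an affine term. The hypotheses serve to make $A$ and $B$ non-negative.

The greedy guarantee follows as usual. For a monotone submodular $f$ with $f(\emptyset)=0$, adding an element of largest marginal gain $C$ times gives at least $(1-1/e)\max_{|S|\le C}f(S)$ \citep{NWF78}. Under the hypotheses of Theorem~\ref{th:concave}, this applies to $\cF-\cF(\emptyset)$. If all $U^c_n\ge1$, then $\cF(\emptyset)\ge0$, so the greedy set has value at least $(1-1/e)F^*$.

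Taking the satisfaction term into account, the same argument gives the exact threshold.

\begin{proposition}\label{prop:sharp}
Fix $n$ and put $\tau=\log U^c_n$. Let $g$ be non-decreasing and concave on $[\tau,\infty)$, with $g'(\tau)$ finite. Then $\Psi_n$ is concave on $[U^c_n,\infty)$ if and only if
\begin{equation}\label{eq:sharp}
2q_n\big(g'(\tau)-g(\tau)\big)\le\alpha_n.
\end{equation}
In that case $\Psi_n$ is also non-decreasing.
\end{proposition}

\section{Outer and Inner Approximations}\label{sec:approx}

\subsection{Inner versus Outer Approximations}

Let $L<U$ and let $\Phi:[L,U]\to\bbR$ be concave. Such a function is bounded, since it lies above its chord and below a supporting line at the midpoint. We use the notions of approximation of LMDH.

\begin{definition}
Let $\Gamma$ be the minimum of finitely many affine functions. It is an \emph{outer approximation} of $\Phi$ if $\Gamma\ge\Phi$ on $[L,U]$, and an \emph{inner approximation} if $\Gamma\le\Phi$ on $[L,U]$. Its \emph{error} is $\|\Phi-\Gamma\|$. Its \emph{segments} are the maximal subintervals of $[L,U]$ on which it is affine, and their endpoints are its \emph{breakpoints}.
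\end{definition}

Segments in this sense are the ``necessary line segments'' of LMDH. Part~(i) below is their Theorem~4. Part~(ii) gives the same bound for the interpolant, which is the approximation they use in their MILP.

\begin{theorem}[Main theorem]\label{th:main}
Let $\Phi:[L,U]\to\bbR$ be concave, and let $\Gamma^{\OA}$ be an outer approximation of $\Phi$ with error $\epsilon$.
\begin{itemize}
\item[(i)] There is an inner approximation $\Gamma^{\IA}$ of $\Phi$ with exactly as many segments as $\Gamma^{\OA}$ and with error at most $\epsilon$.
\item[(ii)] The piecewise linear interpolant $I$ of $\Phi$ at the breakpoints of $\Gamma^{\OA}$ is an inner approximation with at most as many segments as $\Gamma^{\OA}$ and with error at most $\epsilon$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:main}, takes $\Gamma^{\IA}=\Gamma^{\OA}-\epsilon$. The shift also works in reverse: if $\Gamma$ is an inner approximation with error $\epsilon$, then $\Gamma\le\Phi\le\Gamma+\epsilon$, so $\Gamma+\epsilon$ is an outer approximation with error at most $\epsilon$. This gives the following corollary.

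\begin{corollary}\label{cor:equal}
For every concave $\Phi:[L,U]\to\bbR$ and every $K\ge1$, the infimum of the error over inner approximations with $K$ segments equals the infimum over outer approximations with $K$ segments.
\end{corollary}

In a remark after their theorem, LMDH suggest that the error can be strictly reduced unless $\Phi$ is linear or circular. This is not so. For $\Phi(t)=\sqrt t$ on $[0,1]$, the outer approximation $t+1/4$ has error $1/4$. Every affine inner approximation lies below the chord $t$, so its error at $t=1/4$ is at least $1/4$.

\subsection{MILP Approximation via Inner-Approximation}

\subsubsection{MILP Approximation}

Suppose that each $\Psi_n$ is concave on an interval $[L_n,U_n]$ containing all feasible values of $z_n$. Let $\Gamma_n=\min_k\ell_{nk}$ be an inner approximation on that interval, with affine pieces $\ell_{nk}$ and error $\epsilon_n$. Maximizing $\sum_n\Gamma_n(z_n)$ amounts to the MILP
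\begin{align*}
\max_{\bx,\bz,\boldsymbol\theta}\quad&\sum_{n\in[N]}\theta_n\\
\text{subject to}\quad&\theta_n\le\ell_{nk}(z_n)\quad\text{for all }n,k,\\
&z_n=U^c_n+\sum_{i\in[m]}V_{ni}x_i\quad\text{for all }n,\\
&\sum_{i\in[m]}x_i\le C,\qquad\bx\in\{0,1\}^m,
\end{align*}
whose only integer variables are the location decisions. If $\bar\bz$ comes from an optimal solution of the MILP and $\bz^*$ from one of \eqref{prob}, then
\[
F^*-\sum_n\epsilon_n\ \le\ \sum_n\Gamma_n(z^*_n)\ \le\ \sum_n\Gamma_n(\bar z_n)\ \le\ F(\bar\bz)\ \le\ F^*.
\]
This is Theorem~5 of LMDH, with essentially their argument. It remains to make the number of pieces as small as possible.

\subsubsection{Optimizing the Number of Breakpoints}

Fix $\epsilon>0$. Call an interval $[a,b]\subseteq[L,U]$ with $a<b$ \emph{admissible} if $\Phi$ exceeds its chord over $[a,b]$ by at most $\epsilon$ on that interval. The greedy procedure starts from $c_1=L$. While $c_k<U$, it takes as $c_{k+1}$ the largest $b$ for which $[c_k,b]$ is admissible. Interpolating $\Phi$ at these points gives an inner approximation with error at most $\epsilon$.

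\begin{theorem}\label{th:break}
Let $\Phi:[L,U]\to\bbR$ be continuous and concave, and let $\epsilon>0$.
\begin{itemize}
\item[(i)] The procedure is well defined and ends after a finite number $K$ of steps. Every inner or outer approximation with error at most $\epsilon$ has at least $K$ segments.
\item[(ii)] If $\Phi$ is twice differentiable and $0\le\mu\le-\Phi''\le M$ with $M>0$, then
\[
(U-L)\sqrt{\frac{\mu}{8\epsilon}}\ \le\ K\ \le\ \bigg\lceil(U-L)\sqrt{\frac{M}{8\epsilon}}\,\bigg\rceil.
\]
\end{itemize}
\end{theorem}

Part~(i) contains Theorem~6(i) of LMDH. Their Theorem~6(ii) has $4\epsilon$ in the lower bound, $2\epsilon$ in the upper bound, and no rounding. That upper bound follows from ours whenever it is at least $1$, and otherwise it fails because $K\ge1$. That lower bound is too large: it exceeds our upper bound for small $\epsilon$ whenever $M<2\mu$, for example for $\log z$ on $[1,1.2]$.

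\section{Conclusion}\label{sec:end}

For a concave function on a compact interval, an outer approximation and its downward shift enclose both the function and its interpolant. This proves the main theorem of LMDH and, for continuous functions, leads to the optimality of greedy breakpoints. It also shows that the best inner and outer approximations with a given number of segments are equally accurate. Once the sign in the hypothesis is corrected, concavity and submodularity of the objective follow from a supporting line. We leave open whether that argument extends to market expansion under nested choice models.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:concave}}\label{app:concave}

\begin{proof}
Fix $n$ and write $u=U^c_n$. For $w\ge u$, put
\[
A_w=g(\log w)-g'(\log w),\qquad B_w=g'(\log w)/w\ \ge\ 0.
\]
Since $g$ is non-decreasing and $g'$ is non-increasing, $A_w\ge g(t_0)-g'(t_0)\ge0$. Concavity of $g$ and the inequality $\log y\le y-1$ give, for $z\ge u$,
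\[
g(\log z)\ \le\ g(\log w)+g'(\log w)\log(z/w)\ \le\ A_w+B_wz,
\]
with equality when $w=z$. Multiplying by $1-u/z\ge0$, we obtain
\begin{equation}\label{eq:env}
\Psi_n(z)=\min_{w\ge u}\Big\{q_nA_w\Big(1-\frac uz\Big)+q_nB_w(z-u)+\alpha_n\log z\Big\}.
\end{equation}
Each function in braces is concave and non-decreasing in $z$. Hence so is $\Psi_n$, and $F$ is concave. Finally, for $j\notin S$,
\[
\cF(S\cup\{j\})-\cF(S)=\sum_n\big[\Psi_n(z_n(S)+V_{nj})-\Psi_n(z_n(S))\big].
\]
Each bracket is non-negative, and by concavity it does not increase when $S$, and with it $z_n(S)$, grows. So $\cF$ is monotone and submodular.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Keep the notation above. The derivation of \eqref{eq:env} did not use the sign of $A_w$, so the identity still holds. The function in braces equals
\[
\Big(q_nA_w+\frac{\alpha_n}2\Big)\Big(1-\frac uz\Big)+q_nB_w(z-u)+\alpha_n\Big(\log z+\frac u{2z}-\frac12\Big).
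\]
Under \eqref{eq:sharp}, the first coefficient is non-negative because $A_w\ge g(\tau)-g'(\tau)$. For $z\ge u$, the last parenthesis has derivative $(2z-u)/(2z^2)>0$ and second derivative $(u-z)/z^3\le0$. So $\Psi_n$ is again a minimum of concave non-decreasing functions.

Conversely, put $z=u(1+y)$ and let $y\downarrow0$. Then $g(\log z)=g(\tau)+g'(\tau)y+o(y)$, $1-u/z=y-y^2+o(y^2)$ and $\log z=\tau+y-y^2/2+o(y^2)$. Therefore
\[
\Psi_n(z)=\alpha_n\tau+\big(q_ng(\tau)+\alpha_n\big)y+\Big(q_n\big(g'(\tau)-g(\tau)\big)-\frac{\alpha_n}2\Big)y^2+o(y^2).
\]
If $\Psi_n$ is concave, it lies below its tangent at $u$, so the coefficient of $y^2$ is at most zero. This is \eqref{eq:sharp}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
By the definition of $\epsilon$, we have $\Gamma^{\OA}-\epsilon\le\Phi\le\Gamma^{\OA}$. So $\Gamma^{\IA}=\Gamma^{\OA}-\epsilon$ is an inner approximation with the same segments and with error at most $\epsilon$. This proves (i).

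For (ii), the inequality $\Gamma^{\OA}-\epsilon\le I$ holds at the breakpoints, where $I=\Phi$. It then holds between consecutive breakpoints, where both sides are affine. Since $\Phi$ is concave, its successive chords lie below it and have non-increasing slopes. Thus $I$ is the minimum of its affine pieces, one for each segment of $\Gamma^{\OA}$, and
\[
\Gamma^{\OA}-\epsilon\ \le\ I\ \le\ \Phi\ \le\ \Gamma^{\OA}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:break}}

\begin{proof}
An interval $[a,b]$ is admissible if and only if
\begin{equation}\label{eq:strip}
\ell\le\Phi\le\ell+\epsilon\ \text{ on }[a,b]\quad\text{for some affine function }\ell.
\end{equation}
Indeed, if the interval is admissible, take the chord as $\ell$. Conversely, an $\ell$ as in \eqref{eq:strip} lies below the chord at both endpoints, and hence throughout. By \eqref{eq:strip}, the following intervals are admissible: subintervals of admissible intervals, segments of inner or outer approximations with error at most $\epsilon$, and all sufficiently short intervals (use uniform continuity and a constant $\ell$).

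(i) The chord error $\max_{\lambda\in[0,1]}\{\Phi((1-\lambda)a+\lambda b)-(1-\lambda)\Phi(a)-\lambda\Phi(b)\}$ is continuous in $b$. So whenever $c_k<U$, the point $c_{k+1}$ exists and exceeds $c_k$.

Let $L=t_1<\dots<t_{J+1}=U$ be any partition into admissible intervals. One exists because short intervals are admissible. We show by induction that $c_k\ge t_k$ for as long as the procedure runs. This holds for $k=1$. If $t_k\le c_k<U$, then either $c_k\ge t_{k+1}$, or $[c_k,t_{k+1}]$ is a subinterval of $[t_k,t_{k+1}]$ and is admissible. In both cases $c_{k+1}\ge t_{k+1}$. Hence the procedure ends with $K\le J$. Applying this to the segments of an approximation with error at most $\epsilon$ proves (i).

(ii) By the remainder formula for linear interpolation, the gap between $\Phi$ and its chord at $t\in[a,b]$ is $-\Phi''(\xi)(t-a)(b-t)/2$ for some $\xi\in[a,b]$. The chord error on an interval of length $d$ therefore lies between $\mu d^2/8$ and $Md^2/8$. Each of the $K$ greedy intervals thus satisfies $d\sqrt{\mu/(8\epsilon)}\le1$, and summing gives the lower bound. The partition into $J=\lceil(U-L)\sqrt{M/(8\epsilon)}\rceil$ equal parts consists of admissible intervals, so $K\le J$ gives the upper bound.
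\end{proof}

\end{document}
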